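# A short proof of dynamic stabilization in the two-population supralinear network

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a rate model with one excitatory and one inhibitory population, non-negative constant inputs, and a rectified power-law input-output function with power greater than 1. Ahmadian, Rubin and Miller showed that, with instantaneous inhibition, the sign of the determinant of the weight matrix decides whether activity always settles or can explode. They also found how much inhibition can be slowed before a stable fixed point loses stability. We give a shorter proof of their theorem, based on one linear relation between the two net inputs and one characteristic polynomial. We then use an energy identity to treat the degenerate fixed points that the original argument leaves out. The same identity shows that, for positive determinant and fixed weights and inputs, every trajectory converges to a fixed point once the inhibitory time constant is sufficiently small but nonzero.

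## 1 Introduction

The gain of a supralinear neuron grows with its firing rate, so recurrent excitation can drive a network of such neurons to infinite rates. The stabilized supralinear network of Ahmadian, Rubin and Miller (2013; hereafter ARM) rests on the fact that strong, fast feedback inhibition prevents this. Their main mathematical result makes this precise for two populations (ARM, Section 5.1). We restate it as Theorem 1.

ARM first take inhibition to be instantaneous. They invert the power law, derive an explicit equation for the inhibitory rate, and examine its terms at large and small rates, with a case distinction on the inputs. To pass to a nonzero inhibitory time constant, they follow an eigenvalue in from infinity. For the power 2 they solve a quadratic equation for the inhibitory rate.

We keep their plan of reducing to one dimension and then linearizing, but need none of these calculations.

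- We use the excitatory rate as the variable and leave the inhibitory rate implicit. A linear relation between the two net inputs then shows that, for positive determinant, the excitatory population is below threshold at high rates. The reduced equation there is just $\dot x=-x$.
- We write the characteristic polynomial so that it remains valid when the inhibitory time constant is zero. No limit has to be taken.
- For the power 2, we compare the squares of two gains.

Section 3 is the complete proof. Section 4 is independent of ARM's argument and proves more (Theorem 2).

The closest later work we know of is that of Kraynyukova and Tchumatchenko (2018), who study bistability and oscillations in this model. They identify fixed points with the zeros of a scalar "characteristic function", whose slope gives the sign of the Jacobian determinant. That link between slope and determinant also appears in Section 3.2, where it needs no separate calculation. Treating the inhibitory rate as an implicit function of the excitatory rate is a standard device (*e.g.* Cáceres & Schneider, 2016).

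The energy of Section 4 combines two known ingredients. Its potential term is, up to sign and a change of variable, a primitive of the characteristic function just mentioned. Its kinetic term is that of Seung, Richardson, Lagarias and Hopfield (1998), recently used by Retnaraj, Betteti, Bullo and Cortés (2026) for networks with globally Lipschitz input-output functions. We have not seen this combination elsewhere.

## 2 Setup: Equations and Statement of Results

Let $x,y\ge0$ be the excitatory and inhibitory rates. Measure time in units of $\tau_E$ and put $q=\tau_I/\tau_E\ge0$. The network is

$$
\dot x=-x+f(u),\qquad q\dot y=-y+f(v), \tag{1}
$$

$$
u=ax-by+g,\qquad v=cx-dy+h,\qquad f(s)=\alpha[s]_+^n ,
$$

where $n>1$, $\alpha>0$ and $a,b,c,d,g,h\ge0$. In ARM's notation, $(a,b,c,d)=(J_{EE},J_{EI},J_{IE},J_{II})$ and $(g,h)=(g_E,g_I)$. The function $f$ is $C^1$, and non-negative rates remain non-negative.

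Let $D=bc-ad$ be the determinant of the weight matrix, and let $\Omega=dg-bh$. Note that $D>0$ forces $b,c>0$, while $D<0$ forces $a,d>0$. Eliminating $y$ between the two net inputs gives

$$
bv=du+Dx-\Omega. \tag{2}
$$

For each real $x$, the expression $y-f(cx-dy+h)$ has derivative at least 1 in $y$. It therefore has a unique zero $Y(x)\ge0$, and $Y$ is $C^1$. For $q=0$, Eq. 1 means that $y=Y(x)$ and

$$
\dot x=F(x):=-x+f\big(ax-bY(x)+g\big). \tag{3}
$$

For every $q$, the fixed points are the points $(x,Y(x))$ with $F(x)=0$. We call a fixed point *degenerate* if $F'(x)=0$. As in ARM's eigenvalue analysis, *stable* without qualification means linearly stable. At a fixed point we write $A=f'(u)$ and $B=f'(v)$ for the two gains.

**Theorem 1 (ARM).**

(a) *Let $q=0$ and $D>0$. Every trajectory converges to a fixed point. If no fixed point is degenerate, there is an odd number of them, alternately stable and unstable, with the outermost ones stable. In that case every trajectory that does not start at an unstable fixed point converges to a stable one.*

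(b) *Let $q=0$ and $D<0$. If $x(0)$ is large enough, $x$ becomes infinite in finite time.*

(c) *A fixed point that is stable for $q=0$ is stable for a given $q>0$ if and only if*

$$
q\,(aA-1)<1+dB. \tag{4}
$$

*For $n=2$ this reads $q\,(2a\sqrt{\alpha x}-1)<\sqrt{1+4\alpha d(cx+h)}$.*

(d) *If $n=2$, $D>0$ and $a^2\le cd$, there is exactly one fixed point, and it is stable for all $0\le q\le1$.*

ARM state (a) without mentioning degeneracy or trajectories that start at unstable fixed points. Both provisos are needed.[^1] The next theorem covers the degenerate case and gives global results for $q>0$.

**Theorem 2.** *Let $D>0$.*

(a) *There are finitely many fixed points, and at least one is asymptotically stable for $q=0$. Any such fixed point, degenerate or not, is asymptotically stable for every $q>0$ satisfying Eq. 4.*

(b) *If $q>0$ and $qa^{n+1}<bc^n$, every trajectory is bounded.*

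(c) *There is a $q_0>0$, depending on the weights, the inputs and $f$ but not on the initial state, such that for $0<q\le q_0$ every trajectory converges to a fixed point.*

[^1]: Take $n=2$, $\alpha=c=1$ and $d=h=0$, so that $D=b$ and $Y(x)=x^2$ for $x\ge0$. With $s=\sqrt x$, $F$ has the sign of $g-s+as^2-bs^4$. For $(a,b,g)=(11,1,8)/18$ this polynomial is $-b(s-1)^2(s-2)(s+4)$. Every trajectory starting below $x=1$ then converges to $x=1$, which repels on its right. For $(a,b,g)=(6,1,3)/8$ it is $-b(s-1)^3(s+3)$. The only fixed point is then asymptotically stable but not linearly stable.

## 3 Why Does the Network Stabilize?

### 3.1 The case of instantaneous inhibition

Here $y=f(v)$.

*Proof of Theorem 1(a).* Suppose $u\ge0$. Then $by\le ax+g$ by the definition of $u$, and $bv\ge Dx-\Omega$ by Eq. 2. Hence

$$
f\!\left(\frac{Dx-\Omega}{b}\right)\le f(v)=y\le\frac{ax+g}{b}.
$$

The left side grows as $x^n$ and the right side at most linearly, so this fails for large $x$. Thus for large $x$ we have $u<0$ and $F(x)=-x<0$. For $x<0$ we have $F(x)\ge-x>0$. Every solution of the scalar Eq. 3 is therefore bounded and monotone, and so converges to a zero of $F$.

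If all zeros are simple, they are finite in number and their slopes alternate in sign, beginning and ending with a negative slope. A non-constant solution cannot converge to a zero of positive slope. ∎

*Proof of Theorem 1(b).* We have $v\ge0$, since $v<0$ would give $y=0$ and then $v=cx+h\ge0$. By Eq. 2, $du\ge|D|x+\Omega$. Hence $\dot x\ge\varepsilon x^n$ for some $\varepsilon>0$ and all large $x$, which forces blow-up in finite time. ∎

### 3.2 Inhibition of any speed

*Proof of Theorem 1(c).* For every $q\ge0$, the linearization of Eq. 1 at a fixed point is

$$
\dot\xi=(aA-1)\xi-bA\eta,\qquad q\dot\eta=cB\xi-(1+dB)\eta .
$$

For $q=0$ the second equation says $\eta=Y'(x)\xi$, so this is the linearization of Eq. 3. In all cases the eigenvalues are the roots of

$$
q\lambda^2+\gamma\lambda+\Delta=0, \tag{5}
$$

$$
\gamma=1+dB-q(aA-1),\qquad \Delta=1+dB-aA+DAB .
$$

For $q=0$ the single root is $F'(x)=-\Delta/(1+dB)$, so stability means $\Delta>0$. For $q>0$, stability means $\Delta>0$ and $\gamma>0$. Since $\Delta$ does not depend on $q$, the only new condition is $\gamma>0$, which is Eq. 4.

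For $n=2$ we have $A=2\sqrt{\alpha x}$ and, as $v\ge0$, $B=2\alpha v$. Using $y=\alpha v^2$ and $v+dy=cx+h$, we get

$$
(aA)^2=4\alpha a^2x,\qquad (1+dB)^2=1+4\alpha d(cx+h). \tag{6}
$$

This gives the stated form of Eq. 4. ∎

*Proof of Theorem 1(d).* If $a^2\le cd$, Eq. 6 gives $aA<1+dB$ at every fixed point. Hence $\Delta>0$, and $\gamma>0$ for $0\le q\le1$. All fixed points are thus stable and nondegenerate, and by the alternation in (a) there is exactly one. ∎

This completes the proof of Theorem 1.

## 4 Degenerate Fixed Points and Global Convergence

In this section $D>0$, and $q>0$ unless stated otherwise. We use two standard forms of the invariance principle for a $C^1$ function $E$ (Khalil, 2002, Section 4.2).

- **Local form.** Suppose $E$ has a strict local minimum at a fixed point and $\dot E\le0$ nearby. If no other solution stays nearby with $\dot E\equiv0$, the fixed point is asymptotically stable.
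- **Global form.** Suppose $E$ is eventually non-increasing along a bounded trajectory. Then the limit set is a nonempty connected union of orbits, each bounded for all $t\in\mathbb R$, on which $E$ is constant.

### 4.1 An energy identity

Since $b>0$, we may use $(x,u)$ as coordinates. Let $\rho=\rho(x)=(x/\alpha)^{1/n}$, so that $\dot x=f(u)-f(\rho)$. Define

$$
N(x,s)=s-ax-g+b\,f\!\left(\frac{ds+Dx-\Omega}{b}\right),
$$

which is strictly increasing in $s$. By Eq. 2, $N(x,u)=b(f(v)-y)$, and so $q\dot u=qa\dot x-N(x,u)$. Our energy is $E=W+qK$, where

$$
W(x)=\int_0^xN(z,\rho(z))\,dz,\qquad K(x,u)=\int_\rho^u\big(f(s)-x\big)\,ds .
$$

We have $K\ge0$, and for $x>0$ equality holds only at $u=\rho$. Writing $K=\int_0^uf-xu+\int_0^x\rho$ shows that $K$ is $C^1$ on $x\ge0$, with $K_u=f(u)-x=\dot x$ and $K_x=\rho-u$. Therefore

$$
\begin{aligned}
\dot E&=\dot x\,\big[N(x,\rho)+q(\rho-u)+q\dot u\big]\\
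&=\dot x\,\big[N(x,\rho)-N(x,u)+q(\rho-u)+qa\big(f(u)-f(\rho)\big)\big]\\
&=-\dot x\int_\rho^u\Gamma(x,s)\,ds,
\end{aligned} \tag{7}
$$

where

$$
\Gamma(x,s)=1+d\,f'\!\left(\frac{ds+Dx-\Omega}{b}\right)-q\big(af'(s)-1\big).
$$

When $\dot x\neq0$, it has the sign of $u-\rho$. So if $\Gamma(x,s)>0$ for $s$ between $\rho$ and $u$, then $\dot E\le0$, with equality only if $\dot x=0$. At a fixed point, $\Gamma(x,u)$ is the coefficient $\gamma$ of Eq. 5. Thus Eq. 4 says that the friction in Eq. 7 is positive there.

### 4.2 Stability without nondegeneracy

*Proof of Theorem 2(a).* The zeros of $F$ form a compact set, by Section 3.1. If $x=0$ is a zero, then $A=0$ there, so $F'(0)=-1$ and this zero is isolated. At a zero $x>0$, both $f(u)=x$ and $v+d\,f(v)=cx+h$ are positive. Hence $u,v>0$, and $F$ is analytic nearby by the analytic implicit function theorem.

If there were infinitely many zeros, they would have a largest accumulation point. It would be positive, so $F$ would vanish identically near it, producing larger accumulation points. There are therefore finitely many zeros.

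The zeros at which $F$ changes sign are alternately attracting and repelling. Since $F>0$ on the far left and $F<0$ on the far right, the outermost of them are attracting. These attracting zeros, where $F$ passes from positive to negative, are exactly the asymptotically stable fixed points for $q=0$.

Let $x_*$ be one of them, and let $q$ satisfy Eq. 4. If $x_*=0$, then $F'(x_*)=-1$ and Theorem 1(c) applies. So let $x_*>0$.

For $x>0$ put $\hat u=ax-bY(x)+g$. Then $N(x,\hat u)=0$, and $F(x)=f(\hat u)-f(\rho)$ has the sign of $\hat u-\rho$. Hence $W'(x)=N(x,\rho)$ has the sign of $-F(x)$. It follows that $W$ has a strict local minimum at $x_*$, and so $E$ has one at the fixed point.

Near the fixed point $\Gamma>0$, so $\dot E\le0$. A nearby solution with $\dot E\equiv0$ has constant $x>0$, hence constant $u=\rho(x)$, and is a fixed point. Fixed points are isolated, so the local form of the invariance principle applies. ∎

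### 4.3 When are all trajectories bounded?

*Proof of Theorem 2(b).* Fix $q_1>0$ with $q_1a^{n+1}<bc^n$, and choose $\delta>0$ with $q_1(a+\delta)(a/c)^n<b$. We show that

$$
V=\delta x+[u]_+
$$

decreases wherever it is large, uniformly in $0<q\le q_1$.

In the region $u\ge0$ we have the two bounds of Section 3.1, $bv\ge Dx-\Omega$ and $by\le ax+g$. We also have $cu=av-Dy-ah+cg\le av+cg$. So as $x\to\infty$, uniformly in this region,

$$
f(v)\to\infty,\qquad y=o(f(v)),\qquad f(u)\le\big((a/c)^n+o(1)\big)f(v).
$$

By the choice of $\delta$,

$$
q\,\frac{d}{dt}(\delta x+u)\le q_1(a+\delta)f(u)-b\,f(v)+by\longrightarrow-\infty .
$$

In the region $u\le0$ we have $\delta\dot x=-\delta x$. Since $V=\max(\delta x,\delta x+u)$, there is an $R$, independent of $q\in(0,q_1]$, such that the right derivative of $V$ is at most $-1$ whenever $x\ge R$.

Put $M=(a+\delta)R+g$. Because $V\le(a+\delta)x+g$, the inequality $V\ge M$ implies $x\ge R$. Hence $V$ never exceeds $\max(V(0),M)$, and $x$ is bounded. So is $y$, because $q\dot y\le-y+f(cx+h)$. The trajectory thus exists for all $t\ge0$, and after a finite time it stays in $\{V\le M\}$. ∎

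ARM also remark that, under the hypotheses of Theorem 1(d), all trajectories reach the fixed point if there are no periodic orbits. This requires boundedness, which we now have: $a^3\le acd<bc^2$, so Theorem 2(b) applies for $0<q\le1$. By the Poincaré–Bendixson theorem, the limit set of a bounded planar trajectory is a periodic orbit or contains a fixed point. In the second case the trajectory converges, because the fixed point is stable.

### 4.4 Convergence for fast inhibition

*Proof of Theorem 2(c).* Keep $q_1$, $\delta$ and $M$ from Section 4.3. On $\{V\le M\}$, both $u$ and $\rho$ are at most $L=\max(M,\rho(M/\delta))$. Put

$$
q_0=\min\left(q_1,\ \frac1{1+af'(L)}\right).
$$

For $0<q\le q_0$ and $s\le L$, we have $\Gamma(x,s)\ge1-qaf'(L)>0$. Every trajectory is bounded and eventually stays in $\{V\le M\}$, where $E$ is non-increasing by Eq. 7.

By the global form of the invariance principle, $x$ is constant on each orbit in the limit set. On such an orbit, $y$ obeys a scalar equation whose right side has slope at most $-1/q$. Its only solution bounded for all $t\in\mathbb R$ is $y\equiv Y(x)$. The limit set thus consists of fixed points. It is connected and there are finitely many fixed points, so it is a single point. ∎

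## 5 Discussion

Stabilization in the two-population network comes from Eq. 2. When $D>0$, an excitatory population that is above threshold at rate $x$ forces an inhibitory input of order at least $x$, and hence a steady inhibitory rate of order at least $x^n$. For large $x$, that much inhibition is incompatible with the excitatory population being above threshold.

This argument never compares the two input-output functions. The proofs of Theorem 1(a), (b) and of the criterion in Eq. 4 therefore hold unchanged if the two populations have different powers, both greater than 1. ARM raised the effect of unequal powers as a question for future work.

We have not treated ARM's scaling arguments or their analysis of supersaturation, and several questions remain. What is the largest $q_0$ for which Theorem 2(c) holds? Can periodic orbits be excluded under the hypotheses of Theorem 1(d)? Does Eq. 7 have a useful analogue for networks with many populations?
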